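# The Exact Work of Local Max Matching in Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local max algorithm computes a maximal matching in rounds: every remaining hyperedge draws a fresh uniform weight, and the locally maximal ones are matched. On graphs, scanning the remaining instance in every round takes linear expected work. We determine the cost of these scans on hypergraphs of rank $d$, including the leading constant as $d\to\infty$. Let $\kappa$ be the number of pins and $\lambda=\ln d/\ln\ln d$. The worst-case expected number of scanned pins is $(1+o(1))\lambda\kappa$ on $d$-uniform hypergraphs and $(1+o(1))\lambda^2\kappa$ in general. Biasing the weights by edge size lowers the general bound to $(1+o(1))\lambda\kappa$. None of these factors depends on the vertex degrees or the number of edges. Combined with a known lower bound, our analysis shows that the randomized edge-averaged LOCAL complexity of maximal matching in rank $d$ is $\Theta(\log d/\log\log d)$. It also gives the node-averaged complexity of Luby's random-priority algorithm up to a factor $1+o(1)$, as a function of the maximum degree.

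## 1 Introduction

A matching in a hypergraph is a set of pairwise disjoint edges. The local max algorithm finds a maximal matching in parallel by repeatedly selecting the edges whose random weight exceeds that of every neighbor. On graphs, a round removes at least half of the edges in expectation, so the expected work is linear [2].

Reinstädtler, Schulz, Sitchinava and Walliser [1] carried the algorithm over to hypergraphs and showed that it is fast on GPUs. They also describe a variant that compacts the hypergraph after every round, and state that it needs $O(\kappa)$ work because the instance shrinks geometrically [1, Theorem 3]. However, Luby's analysis [3] only shows that the number of *pairs of intersecting edges* shrinks geometrically. The work of a round is governed by the number of pins. This leads to our question: **how fast does the hypergraph itself shrink, and how many pins does local max scan in total?**

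**Our Contribution.** Let $W$ be the number of remaining pins summed over all rounds, and let $\lambda=\ln d/\ln\ln d$. We determine the supremum of $\mathbb E[W]/\kappa$ as $d\to\infty$.

| Instances | Weight of edge $e$, for a fresh uniform $U$ | Worst-case $\mathbb E[W]/\kappa$ |
|---|---|---|
| $d$-uniform | $U$ | $(1+o(1))\,\lambda$ |
| rank at most $d$ | $U$ | $(1+o(1))\,\lambda^2$ |
| rank at most $d$ | $U^{1/\lvert e\rvert}$ | $(1+o(1))\,\lambda$ |

So the linear work bound of [1] holds in expectation for fixed $d$, but its constant must grow with $d$. Mixed edge sizes square the overhead, and a one-line change to the algorithm undoes this.

The upper bounds come from a replacement for the halving lemma of [2]. In every hypergraph with $m$ edges and average edge size $a$, the expected number of edges left after $t\ge1$ rounds is at most
$$m\,(a/t^t)^{1/(t+1)}.$$

This inequality also improves the known distributed bounds. The edge-averaged complexity of maximal matching in rank $d$ and maximum degree $\Delta$ drops from $O(\min\{d,\ \log(d\Delta)/\log\log(d\Delta)\})$ to $O(\log d/\log\log d)$. By a lower bound of Balliu et al. [8], this is optimal as a function of $d$. Moreover, on graphs of maximum degree $D$, Luby's algorithm decides the average node after $(1+o(1))\ln D/\ln\ln D$ rounds in the worst case. This answers, for the random-priority version, a question raised by Chatterjee, Gmyr and Pandurangan [10].

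Section 2 fixes notation and Section 3 reviews earlier work. Section 4 proves the upper bounds, and Section 5 constructs instances that attain them. Section 6 derives the distributed results, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Basic Concepts

**Hypergraphs.** A hypergraph $H=(V,E)$ has $m$ nonempty edges $e\subseteq V$. Parallel edges are allowed in the upper bounds and are not used in the lower bounds. The *rank* is the largest edge size, and $H$ is *$d$-uniform* if all edges have size $d$. A *pin* is a pair $(v,e)$ with $v\in e$, and $\kappa=\sum_e|e|$ counts the pins. The set $N[e]$ consists of all edges that meet $e$, including $e$.

**Local Max.** Initially all edges are *active*. In each round, every active edge draws an independent uniform weight from $[0,1]$. An active edge $e$ is *selected* if it is the heaviest active edge in $N[e]$. Selected edges join the matching, and they and their neighbors become inactive. This is the cardinality algorithm of [1]. It is also Luby's random-priority algorithm for maximal independent set (MIS), run on the line graph.

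Let $E_t$ be the set of edges active after $t$ rounds, with $E_0=E$. We write
$$m_t=|E_t|,\qquad \kappa_t=\sum_{e\in E_t}|e|,\qquad D_t(e)=|N[e]\cap E_t|.$$
For $x\ge16$, put $\lambda(x)=\ln x/\ln\ln x$, and abbreviate $\lambda=\lambda(d)$.

### 2.2 Computational Models

The compacting PRAM algorithm of [1] spends $\Theta(\kappa_t)$ operations in round $t+1$. We therefore define the *work* as
$$W=\sum_{t\ge0}\kappa_t.$$

In the LOCAL model, the vertices and edges of $H$ are processors that exchange messages along the pins in synchronous rounds. The *edge-averaged complexity* of an algorithm is the expected average round in which an edge fixes its output, maximized over the instances. The *node-averaged complexity* of an MIS algorithm is defined analogously [8]. A round of local max takes $O(1)$ communication rounds.

## 3 Related Work

*Matching in Graphs.* Israeli and Itai [14] remove a constant fraction of the edges per round in expectation. Birn et al. [2] prove the fraction $1/2$ for local max. Balliu et al. [8] observe that maximal matching in graphs consequently has edge-averaged complexity $O(1)$. In rank $d$, the counting argument of [2] gives the fraction $1/d$, and hence edge-averaged complexity $O(d)$.

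*Matching in Hypergraphs.* Luby's $O(\log m)$ round bound yields $O(md\log m)$ work [5] and, more precisely, $O(\kappa\log m)$ work [1]. Blelloch and Brady [6] achieve $O(\kappa)$ expected work with a different algorithm, which fixes one random order and advances pointers through sorted incidence lists. Bakhshan et al. [7] extend this to $b$-matching. Our lower bounds thus concern local max with fresh weights, not the PRAM complexity of the problem.

*Related Problems.* Luby [3] and Alon, Babai and Itai [4] compute an MIS of an $n$-node graph in $O(\log n)$ rounds. Khoury and Schild [13] recently showed that $\Omega(\log n/\log\log n)$ rounds are necessary. Chatterjee et al. [10] left open whether Luby's algorithm has node-averaged complexity $o(\log n)$. A different algorithm, by Bar-Yehuda et al. [9], has node-averaged complexity $O(\log D/\log\log D)$ for maximum degree $D$. On line graphs, this gives the $\Delta$-dependent bound quoted above. Balliu et al. [8] prove that every randomized LOCAL algorithm for MIS has node-averaged complexity
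$$\Omega\Big(\min\Big\{\frac{\log D}{\log\log D},\sqrt{\frac{\log n}{\log\log n}}\Big\}\Big).\tag{1}$$

We borrow two ideas. The double counting in Lemma 3 is a variant of an argument of Assadi and Solomon [11, Lemma 4.3]. Our instances are high-girth lifts of graphs made of biregular clusters, as in Kuhn, Moscibroda and Wattenhofer [12]. Their argument relies on nodes being indistinguishable, whereas ours follows the process round by round.

## 4 Upper Bounds for Local Max

The idea is that a round which removes few edges must sharply reduce the neighborhoods of most edges. This cannot happen many times in a row, because the surviving edges still meet one another.

### 4.1 Number of Remaining Edges

**Theorem 1.** *Let $H$ have average edge size at most $a$. Then for all $t\ge1$,*
$$\mathbb E[m_t]\le m\,(a/t^t)^{1/(t+1)}.$$
*Moreover, $\mathbb E\sum_{t\ge0}m_t\le(1+o(1))\lambda(a)\,m$ as $a\to\infty$, uniformly in $H$.*

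The proof uses three lemmas. The first concerns a single round.

**Lemma 1.** *Fix $E_t$ and a set $S\subseteq E_t$. The probability that no edge of $S$ is selected in round $t+1$ is at most $1/\big(1+\sum_{f\in S}1/D_t(f)\big)$.*

*Proof.* The weights induce a uniformly random ranking of $E_t$. Let $\Omega_0$ be the set of rankings in which no edge of $S$ is selected. For $f\in S$, let $\Omega_f$ be the set of rankings in which $f$ is the heaviest selected edge of $S$. These sets partition all rankings.

Fix $f\in S$ and $\pi\in\Omega_0$. Let $g\neq f$ be the heaviest active edge of $N[f]$ under $\pi$. Exchange the ranks of $f$ and $g$ to obtain $\pi'$. Then $f$ is selected under $\pi'$.

The exchange does not affect any rank above the new rank of $f$. An edge $f'\in S$ with such a rank had a heavier neighbor under $\pi$, so it still has one. Hence $\pi'\in\Omega_f$.

The pair $(\pi',g)$ determines $\pi$, which gives $|\Omega_f|\ge|\Omega_0|/D_t(f)$. Summing over the partition proves the lemma. ∎

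We measure how much the neighborhoods shrink in a round by
$$X_t=\sum_{f\in E_t}\frac{D_{t+1}(f)}{D_t(f)}.$$

**Lemma 2.** $\mathbb E[X_t\mid E_t]\le\mathbb E[m_t-m_{t+1}\mid E_t]$.

*Proof.* For $e\in E_t$, put $c_e=\sum_{f\in N[e]\cap E_t}1/D_t(f)$. Exchanging the order of summation gives $X_t=\sum_{e\in E_{t+1}}c_e$. The edge $e$ survives exactly when no edge of $N[e]\cap E_t$ is selected. By Lemma 1, $c_e\Pr[e\text{ survives}]\le\Pr[e\text{ is removed}]$. Now sum over $e$. ∎

**Lemma 3.** *In every execution, $m_t^{r+1}\le\kappa\prod_{j=t-r}^{t-1}X_j$ for all $1\le r\le t$.*

*Proof.* For any edge $e$, the sum $\sum_{f\in N[e]\cap E_t}1/D_t(f)$ is the expected number of edges of $N[e]$ selected in round $t+1$, given $E_t$. These edges are disjoint and all meet $e$, so the sum is at most $|e|$. Therefore
$$\sum_{f\in E_t}\frac{D_{t-r}(f)}{D_t(f)}=\sum_{e\in E_{t-r}}\ \sum_{f\in N[e]\cap E_t}\frac1{D_t(f)}\le\kappa.\tag{2}$$

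For each $f\in E_t$, the $r+1$ numbers $D_{t-r}(f)/D_t(f)$ and $D_{j+1}(f)/D_j(f)$, for $t-r\le j<t$, have product $1$. By Hölder's inequality, $m_t^{r+1}$ is at most the product of their $r+1$ sums over $f\in E_t$. The first sum is bounded by (2), and the others are at most $X_j$. ∎

*Proof of Theorem 1.* Lemma 2 gives $\sum_{j\ge t_0}\mathbb E[X_j]\le\mathbb E[m_{t_0}]$ for every $t_0\ge0$. We apply Lemma 3, the concavity of the geometric mean, and the AM–GM inequality:
$$\mathbb E[m_{t_0+t}]\le\Big(\kappa\prod_{j=t_0}^{t_0+t-1}\mathbb E[X_j]\Big)^{\frac1{t+1}}\le\Big(am\,\big(\mathbb E[m_{t_0}]/t\big)^t\Big)^{\frac1{t+1}}.\tag{3}$$
The case $t_0=0$ is the first statement.

For the second, fix $\varepsilon\in(0,1)$. Put $a_j=a\varepsilon^{-j}$ and $r_j=\lceil(1+\varepsilon)\lambda(a_j)\rceil$. Since $r_j\ln r_j=(1+\varepsilon+o(1))\ln a_j$, for large $a$ we have $(a_j/r_j^{r_j})^{1/(r_j+1)}\le\varepsilon$ for all $j\ge0$. By (3), $\mathbb E[m_{t_0}]\le\varepsilon^jm$ then implies $\mathbb E[m_{t_0+r_j}]\le\varepsilon^{j+1}m$.

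As $m_t$ is nonincreasing and $\lambda(a_j)\le\lambda(a)+j\ln(1/\varepsilon)$, we obtain
$$\mathbb E\sum_tm_t\le m\sum_{j\ge0}\varepsilon^jr_j\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\lambda(a)+O_\varepsilon(1)\Big)m.$$
Letting $\varepsilon\to0$ completes the proof. ∎

### 4.2 Total Work

The *size-biased* algorithm gives edge $e$ the weight $U^{1/|e|}$ in each round, where $U$ is a fresh uniform number. It is otherwise identical to local max.

**Theorem 2.** *Let $H$ have rank at most $d$. As $d\to\infty$, uniformly in $H$:*

- *(a) Local max has $\mathbb E[W]\le(1+o(1))\lambda^2\kappa$.*
- *(b) If $H$ is $d$-uniform, local max has $\mathbb E[W]\le(1+o(1))\lambda\kappa$.*
- *(c) The size-biased algorithm has $\mathbb E[W]\le(1+o(1))\lambda\kappa$.*

*Proof.* Part (b) follows from Theorem 1, since $\kappa_t=dm_t$.

For (c), replace each edge $e$ by $|e|$ parallel copies. The largest of $|e|$ uniform numbers is distributed as $U^{1/|e|}$, and all copies of an edge become inactive together. Thus local max on the copies simulates the size-biased algorithm, and the number of active copies is $\kappa_t$. Now apply Theorem 1 with $a=d$.

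For (a), let $\tau$ be the first time with $m_\tau<\kappa/d$. Theorem 1, applied to $E_\tau$, bounds the expected work from time $\tau$ on by $d\cdot O(\lambda)\cdot\kappa/d=O(\lambda\kappa)$. It remains to show that $\mathbb E[\tau]\le(1+o(1))\lambda^2$.

For $t<\tau$, put $g_t=\ln(\kappa/m_t)$ and $y_t=X_t/m_t$. The sequence $g_t$ is nondecreasing and lies in $[0,\ln d]$. By Lemma 2,
$$\mathbb E\sum_{t<\tau}y_t\le\mathbb E\sum_{t<\tau}\Big(1-\frac{m_{t+1}}{m_t}\Big)\le1+\ln d.\tag{4}$$
Here the last term of the middle sum is at most $1$, and every other term is at most $g_{t+1}-g_t$.

Fix an integer $h$ and let $\gamma=(\ln d)/h$. Split the times $t<\tau$ into $h$ consecutive stages so that $g_t\in[(i-1)\gamma,i\gamma]$ in stage $i$. Let $n_i$ be the length of stage $i$. Put
$$\Lambda=\lambda/\ln\lambda,\qquad r=\lceil2i\gamma/\ln\Lambda\rceil=(2i/h+o(1))\lambda.$$

Suppose that $t-r$ and $t$ both lie in stage $i$. Taking logarithms in Lemma 3 gives
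$$\sum_{j=1}^r\ln(1/y_{t-j})\le g_t+\sum_{j=1}^r(g_t-g_{t-j}).$$
We have $\ln(1/y)\ge\ln\Lambda-\Lambda y$ for all $y>0$, and $r\ln\Lambda-g_t\ge i\gamma$. Hence
$$i\gamma\le\sum_{j=1}^r(g_t-g_{t-j})+\Lambda\sum_{j=1}^ry_{t-j}.$$

Sum this over all such $t$, of which there are at least $n_i-r$. For fixed $j$, the differences $g_t-g_{t-j}$ add up to at most $j\gamma$. Each $y$ occurs at most $r$ times. Therefore
$$(n_i-r)\,i\gamma\le\frac{r(r+1)}2\gamma+\Lambda r\sum_{t<\tau}y_t.$$
Together with (4), this gives
$$\mathbb E[n_i]\le r+\frac{r(r+1)}{2i}+O_h(\Lambda r)=\Big(\frac{2i}{h^2}+o(1)\Big)\lambda^2.$$
Summing over $i$ yields $\mathbb E[\tau]\le(1+1/h+o(1))\lambda^2$, and $h$ was arbitrary. ∎

## 5 Worst-Case Instances

**Theorem 3.** *For every $\varepsilon>0$ and all sufficiently large $d$, the following hypergraphs exist.*

- *(a) A hypergraph of rank $d$ on which, with probability at least $1-\varepsilon$, at least $(1-\varepsilon)\kappa$ pins are still active after $\lceil(1-\varepsilon)\lambda^2\rceil$ rounds of local max.*
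- *(b) A $d$-uniform hypergraph of maximum degree $2$ on which, with probability at least $1-\varepsilon$, at least $(1-\varepsilon)m$ edges are still active after $\lceil(1-\varepsilon)\lambda\rceil$ rounds of local max.*

On uniform hypergraphs the size-biased algorithm behaves exactly like local max. Hence Theorem 3 shows that all three bounds of Theorem 2 are tight.

We protect a *core* of edges by a sequence of *shields*. Each shield supplies so many neighbors that the edges behind it are rarely selected. The shield is destroyed in its round, and the next one takes over. A single such block lasts about $\lambda$ rounds. For (a), each block is protected by further blocks that run before it. Those blocks have more edges but smaller ones, so they contribute few pins.

### 5.1 Construction

**Graphs with Multiplicities.** Let $G$ be a graph without isolated nodes and with maximum degree less than $d$. Give each node $u$ a positive integer multiplicity $w_u$. We form a hypergraph by creating $w_u$ hyperedges for each node $u$. Each consists of the edges of $G$ incident to $u$, viewed as vertices, together with at least one private vertex.

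The copies of $u$ meet exactly one another and the copies of the neighbors of $u$. Replacing each weight $U$ by $-\ln U$, we see that local max is equivalent to the following process on $G$. In every round, each active node $u$ draws an exponential *clock* of rate $w_u$. It is selected if its clock is smaller than those of all its active neighbors. Selected nodes and their neighbors become inactive.

**Parameters.** Fix an integer $h\ge13$. Throughout, $d$ is large in terms of $h$. Put
$$q=\lceil\lambda^{1/h}\rceil,\qquad k=q^{h+1},\qquad R=3h+2,\qquad \rho(r)=\begin{cases}q^{\max\{h+2-r,\,1\}}&0\le r<R,\\1&r\ge R.\end{cases}$$
Since $k\ge\lambda^{1+1/h}$, we have $k\ge12\ln d$.

The rounds $1,\dots,T$ are divided into consecutive *phases* of lengths $s_1,\dots,s_J\ge1$. Let $T_i$ be the last round of phase $i$, let $\varphi(t)$ be the phase of round $t$, and let $s=\max_is_i$. Let $Q$ be a power of $q$. We choose these values in Section 5.3, subject to
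$$s\le q^h,\qquad T\le q^{2h},\qquad Q\ge q^{10h},\qquad\text{and}\quad Q\ge q^{(h+2)s}\ \text{ if }J\ge2.\tag{5}$$
For $1\le t\le T_i$, define
$$F_i(t)=Q^3\prod_{t<t'\le T_i}\rho\big(i-\varphi(t')\big).$$

**Blocks and Types.** The *blocks* form a rooted tree. The root has level $J$. A block of level $i$ has one child of each level $j$ with $\max\{1,i-R\}\le j<i$. A block is determined by the set of levels on its path from the root, so there are at most $2^J$ blocks.

A block of level $i$ contains the following *types* of nodes, each with a deadline and a mass $\mu$:

- one *core*, with deadline $T_i+1$ and mass $q^{-i}$;
- for each round $t$ of phase $i$, one *shield*, with deadline $t$ and mass $q^{-i}/k$.

By (5), the total mass of the block is at most $2q^{-i}$.

All types in a block have the same multiplicity. It is $1$ in the root. If a block of level $i$ has multiplicity $w$, then its child of level $j$ has multiplicity $wF_i(T_j)/Q$.

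**Adjacency.** A shield $\sigma$ *guards* all types with a later deadline in its own block, and all types in the parent block. Two types are adjacent exactly when one guards the other. In particular, a core is adjacent only to types with earlier deadlines.

Write $x_{\alpha\beta}$ for the number of type-$\beta$ neighbors of each type-$\alpha$ node. If $\sigma$ has deadline $t$ and guards a type $\alpha$ of level $i$, we set
$$x_{\alpha\sigma}=F_i(t)\,\frac{w_\alpha}{w_\sigma},\qquad x_{\sigma\alpha}=F_i(t)\,\frac{\mu_\alpha}{\mu_\sigma}.\tag{6}$$

If $\sigma$ lies in the block of $\alpha$, then $x_{\alpha\sigma}=F_i(t)$. If it lies in the child of level $j$, then $x_{\alpha\sigma}=QF_i(t)/F_i(T_j)$, which is between $Q$ and $Q^2$ by (5). In both cases $q^{-R}\le\mu_\alpha/\mu_\sigma\le k$. Hence all numbers in (6) are powers of $q$ and are at least $Q$.

Create $n_\alpha=N\mu_\alpha/w_\alpha$ nodes of type $\alpha$, where $N$ is a sufficiently large power of $q$. The number of hyperedges of type $\alpha$ is then proportional to $\mu_\alpha$. Since $n_\alpha x_{\alpha\sigma}=n_\sigma x_{\sigma\alpha}$, we can realize (6) by disjoint complete bipartite graphs between each pair of adjacent types.

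**Girth.** Replace $G$ by the graph on $V(G)\times\mathbb Z_2^{E(G)}$ that joins $(u,\xi)$ to $(v,\xi+\mathbf 1_{uv})$ for every edge $uv$ and every $\xi$. This standard lift preserves all $x_{\alpha\beta}$ and the proportions of the types.

A cycle in the lift projects to a closed non-backtracking walk that uses every edge an even number of times. The edges of this walk contain a cycle, so the girth at least doubles. After two lifts, $G$ has girth at least $12$.

### 5.2 Survival of the Root Core

**Lemma 4.** *Assume (5), and assume that $G$ has maximum degree less than $d$. Then each node in the core of the root is still active after round $T$ with probability $1-O(1/q)$.*

For a type $\alpha$ of level $i$, define
$$p_\alpha(t)=\begin{cases}2/F_i(t)&\text{if }t\text{ is before the deadline of }\alpha,\\7/(kF_i(t))&\text{if }\alpha\text{ is a shield with deadline }t.\end{cases}$$
For $t$ before the deadline of a type $\beta$, put $\ell_\beta(t)=\sum_\alpha x_{\beta\alpha}p_\alpha(t)$. The sum runs over the types $\alpha$ that are adjacent to $\beta$ and have deadline at least $t$. This quantity will bound the chance that a node of type $\beta$ is lost to a neighbor in round $t$.

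**Claim 1.** *For every type $\beta$, we have $\sum_t\ell_\beta(t)\le35/q$, where $t$ ranges over the rounds before its deadline.*

*Proof.* We first show that if $r=i-\varphi(t')$ lies in $[0,R]$, then
$$\sum_{t<t'}\frac{F_i(t')}{F_i(t)}\le3q^{r-h-2}.\tag{7}$$
Let $t_0=T_{i-R}$ if $i>R$, and $t_0=0$ otherwise. Each round in $(t_0,T_i]$ contributes a factor of at least $q$ to $F_i$. The terms with $t>t_0$ therefore sum to at most $2/\rho(r)\le2q^{r-h-2}$.

At least $R-r$ rounds lie in $(t_0,t']$ when $i>R$. So each term with $t\le t_0$ is at most $q^{r-R}$. These terms sum to at most $Tq^{r-R}\le q^{r-h-2}$, which proves (7).

Now let $\beta$ have level $i$. It has three kinds of adjacent types.

1. *Guards in its own block.* By (7) with $r=0$, a guard with deadline $t'$ contributes at most $6q^{-h-2}+7/k\le10/k$. There are at most $q^h$ such guards, so the total is at most $10/q$.

2. *Guards in child blocks.* Here $x_{\beta\alpha}\le Q^2$ and $p_\alpha(t)\le2/Q^3$. There are at most $T$ such types and $T$ rounds, so the total is at most $2T^2/Q\le1/q$.

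3. *Types guarded by $\beta$,* if $\beta$ is a shield with deadline $t'$. They lie in at most two blocks. Consider one of them, of level $i+r$. Its mass is at most $2kq^{-r}\mu_\beta$, so a node of type $\beta$ has at most $2kq^{-r}F_{i+r}(t')$ neighbors among its guarded types. By (7), they contribute at most $4kq^{-r}\cdot3q^{r-h-2}=12/q$. The two blocks give $24/q$.

Adding the three bounds proves the claim. ∎

We now define the invariant. Call a node *sound in round $t$* if, at the start of that round, it is active and has no active neighbor with deadline less than $t$. Let $\eta=1/(qT)$ and
$$\delta_\beta(t)=\sum_{t'<t}\big(\ell_\beta(t')+\eta\big).$$
By Claim 1, $\delta_\beta(t)\le36/q\le1/2$ for all $t$ up to the deadline of $\beta$.

A node of type $\alpha$ is *good in round $t$* if one of the following holds at the start of that round:

- it is inactive, or its deadline is less than $t$;
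- for every adjacent type $\beta$ with deadline at least $t$, it has at least $(1-\delta_\beta(t))x_{\alpha\beta}$ sound neighbors of type $\beta$.

Finally, let $u$ be a node with deadline greater than $t$. An active neighbor $z$ *threatens* $u$ in round $t$ in two cases:

- $z$ has deadline greater than $t$ and is selected;
- $z$ has deadline $t$, and no neighbor of $z$ other than $u$ is selected.

In the second case $z$ belongs to a shield. A sound node $u$ that is neither selected nor threatened is sound in round $t+1$. Indeed, none of its neighbors is selected, and those with deadline $t$ become inactive.

**Claim 2.** *Fix the active set at the start of round $t$. Let $z$ be active and good, of type $\alpha$, with deadline at least $t$. Then $z$ threatens a given neighbor $u$ with deadline greater than $t$ with probability at most $p_\alpha(t)$. If the deadline of $z$ exceeds $t$, then $z$ is selected with probability at most $p_\alpha(t)$.*

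*Proof.* Let $z$ have level $i$ and multiplicity $w$, and write $F=F_i(t)$.

Suppose first that the deadline of $z$ exceeds $t$. Then $\alpha$ has a guard $\sigma$ with deadline at least $t$ and $x_{\alpha\sigma}w_\sigma=Fw$. To see this, take the guard with deadline $t$ if there is one. Otherwise $i>R$ and $t\le T_{i-R}$. In that case take the guard with deadline $T_{i-R}$, and note that $F_i$ is constant up to that round.

Since $z$ is good, its active neighbors have total rate at least $Fw/2$. So $z$ is selected with probability at most $2/F$.

Now suppose that $z$ has deadline $t$. It has $kF$ neighbors in the core of its block. At least $kF/3$ of them are sound and different from $u$. Let $y$ be one of these.

All active neighbors of $y$ lie in shields of the same block with deadlines $t,\dots,T_i$. Together with $y$, they have total rate at most $w\big(1+\sum_{t'=t}^{T_i}F_i(t')\big)\le2wF$. Given that the clock of $z$ equals $\theta$, the node $y$ is therefore selected with probability at least
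$$\int_0^\theta we^{-2wF\xi}\,d\xi\ge\frac{\min\{2wF\theta,1\}}{4F}.$$

By the girth bound, these events are independent for different $y$, given $\theta$. Since $\theta$ is exponential with rate $w$, the probability that no $y$ is selected is at most
$$\mathbb E\exp\Big(-\frac k{12}\min\{2wF\theta,1\}\Big)\le e^{-k/12}+\frac1{1+kF/6}\le\frac7{kF}.$$
The last step uses $e^{-k/12}\le1/d$ and $kF<d$. ∎

**Claim 3.** *For every $t\le T+1$, each node is good in round $t$ with probability at least $1-d^{-2}$.*

*Proof.* Let $\pi_t$ be the largest probability that a node is not good in round $t$. Then $\pi_1=0$.

Consider a node $v$ of type $\alpha$. Fix an active set at the start of round $t\le T$ for which all nodes within distance $2$ of $v$ are good. We may assume that $v$ is active and has deadline greater than $t$. Otherwise it is automatically good in round $t+1$.

Let $\beta$ be an adjacent type with deadline greater than $t$. For each sound type-$\beta$ neighbor $u$ of $v$, let $Z_u$ be the event that some node other than $v$ threatens $u$. By Claim 2, $\Pr[Z_u]\le\ell_\beta(t)$.

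The event $Z_u$ depends only on the clocks within distance $3$ of $u$ in $G-v$. These sets of nodes are disjoint for different $u$, because $G$ has no cycle of length at most $8$. So the events are independent. By Hoeffding's inequality [15], more than $(\ell_\beta(t)+\eta)x_{\alpha\beta}$ of them occur with probability at most
$$e^{-2\eta^2x_{\alpha\beta}}\le e^{-2\eta^2Q}.$$

If $v$ stays active, then neither $v$ nor any neighbor of $v$ is selected. In that case, every $u$ for which $Z_u$ fails is sound in round $t+1$. Thus $v$ is good in round $t+1$ unless the Hoeffding bound fails for one of its fewer than $d$ adjacent types.

There are at most $d^2$ nodes within distance $2$ of $v$, so
$$\pi_{t+1}\le d^2\pi_t+d\,e^{-2\eta^2Q},\qquad\text{and hence}\qquad\pi_t\le d^{2t}e^{-2\eta^2Q}.$$
By (5), $\eta^2Q\ge q^{6h-2}$. On the other hand, $(2T+4)\ln d\le q^{3h+1}$. The claim follows. ∎

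*Proof of Lemma 4.* Let $u$ be a node of the root core, and call its type $\beta$. It is sound in round $1$. By Claim 3, $u$ and all its neighbors are good in round $t$ with probability at least $1-1/d$.

If they are good and $u$ is sound, then Claim 2 shows that $u$ is selected or threatened with probability at most $2/Q^3+\ell_\beta(t)$. By Claim 1, $u$ ceases to be sound during rounds $1,\dots,T$ with probability at most
$$\frac Td+\frac{2T}{Q^3}+\frac{35}q=O(1/q).\qquad∎$$

### 5.3 Choice of the Phases

*Proof of Theorem 3.* We use $\ln q=(1+o(1))(\ln\ln d)/h$ in both parts.

**Part (b).** Take $J=1$, $Q=q^{10h}$ and
$$s=T=\Big\lfloor\frac{(1-1/h)\ln d}{(h+2)\ln q}\Big\rfloor=\Big(\frac{h-1}{h+2}+o(1)\Big)\lambda.$$
Then (5) holds. The maximum degree of $G$ is at most $(s+1)kQ^3q^{(h+2)s}\le d^{1-1/h+o(1)}<d$.

Pad every hyperedge with private vertices to size $d$. All multiplicities equal $1$, so the hypergraph has maximum degree $2$. The core contains a fraction $1/(1+s/k)=1-o(1)$ of the hyperedges. By Lemma 4 and Markov's inequality, $m_T=(1-o(1))m$ with probability $1-o(1)$. Choosing $h$ large proves (b).

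**Part (a).** Let
$$B=\sum_{r=0}^{R-1}\log_q\rho(r)=\frac{(h+2)(h+3)}2+2h,$$
and take
$$J=\Big\lfloor\Big(1-\frac{12}h\Big)\frac{\ln d}{\ln q}\Big\rfloor,\qquad s_i=\lceil i/B\rceil,\qquad Q=q^{(h+2)s}.$$
Then $J=(h-12+o(1))\lambda$, so $s\to\infty$ and $s\le\lambda$. Moreover,
$$T=(1+o(1))\frac{J^2}{2B}=\Big(\frac{(h-12)^2}{2B}+o(1)\Big)\lambda^2\le\lambda^2.$$
Hence (5) holds. Since $\ln Q\le(2/(h+3)+o(1))\ln d$, we also have $Q\le d^{2/h}$.

Next we bound the degrees. The phase lengths are nondecreasing, so $F_i(t)\le Q^3q^{Bs_i}\le Q^3q^{i+B}$. A node of level $i$ is adjacent to at most $T+2(s+1)$ types. By (6), it has at most $kQ^3q^{i+R+B}$ neighbors of each type.

Since $s\to\infty$, the number $Q$ eventually exceeds every fixed power of $q$. So the degree of a level-$i$ node is less than $Q^4q^i$. This is at most $d^{8/h}d^{1-12/h}<d$, and Lemma 4 applies.

Pad the hyperedges of the root core to size $d$, and give every other hyperedge exactly one private vertex. We count pins in the units in which type $\alpha$ has $\mu_\alpha$ hyperedges. The root core has
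$$d\,q^{-J}\ge d^{12/h}$$
pins. Apart from the root core, a block of level $i$ has at most $2q^{-i}\cdot Q^4q^i=2Q^4$ pins. Since $q\to\infty$, we have $2^J=d^{o(1)}$. So all types other than the root core together have at most $2^{J+1}Q^4\le d^{8/h+o(1)}$ pins.

The root core thus holds a $1-o(1)$ fraction of all pins. By Lemma 4 and Markov's inequality, $\kappa_T=(1-o(1))\kappa$ with probability $1-o(1)$. Finally, $(h-12)^2/(2B)\to1$ as $h\to\infty$, which proves (a). ∎

## 6 Extension to the Distributed Setting

**Theorem 4.** *In the randomized LOCAL model, maximal matching in hypergraphs of rank at most $d$, with no restriction on size or degree, has edge-averaged complexity $\Theta(\log d/\log\log d)$. Local max attains this bound.*

*Proof.* The total number of rounds that edges spend active is $\sum_tm_t$, so Theorem 1 gives the upper bound.

For the lower bound, take graphs of maximum degree less than $d$ that are large enough for the first term in (1) to be the minimum. Apply the transformation of Section 5.1 with all multiplicities $1$, and pad the hyperedges to size $d$. Maximal matchings of the resulting hypergraph correspond to maximal independent sets of the graph. A LOCAL algorithm on the hypergraph can be simulated on the graph with constant overhead. Hence (1) applies. ∎

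The instances in this proof are uniform, so averaging over pins is the same as averaging over edges. Therefore Theorem 2(c) is optimal up to a constant factor among all algorithms that use $O(1)$ LOCAL rounds per iteration and scan all undecided edges in each iteration.

**Theorem 5.** *Consider Luby's random-priority MIS algorithm, with time counted in its rounds.*

- *(a) On graphs in which no node has more than $\nu$ pairwise nonadjacent neighbors, its node-averaged complexity is at most $(1+o(1))\lambda(\nu)$ as $\nu\to\infty$.*
- *(b) On graphs of maximum degree at most $D$, its node-averaged complexity is $(1+o(1))\lambda(D)$ as $D\to\infty$.*

*Proof.* Lemmas 1 and 2 hold for every graph in place of the line graph. Lemma 3 uses the hypergraph only to bound the number of selected members of $N[e]$, and this number is now at most $\nu$. So Theorem 1 holds with $a=\nu$, with $m$ the number of nodes and $\nu m$ in place of $\kappa$. This proves (a) and the upper bound in (b).

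For the lower bound, take the graph $G$ from the proof of Theorem 3(b) with $d=D$. All its multiplicities are $1$, so the process analyzed there is Luby's algorithm on $G$. ∎

In particular, Luby's algorithm has node-averaged complexity $O(\log n/\log\log n)$ on all $n$-node graphs.

## 7 Conclusion

With fresh uniform weights, local max scans the equivalent of about $\lambda$ copies of a $d$-uniform input in the worst case, and about $\lambda^2$ copies of a general input of rank $d$. Drawing $U^{1/|e|}$ instead of $U$ brings the general case down to $\lambda$. No local algorithm that rescans its undecided edges improves on this by more than a constant factor.

Our upper bounds hold in expectation and concern the cardinality version of the algorithm. The worst-case instances are very large and do not predict behavior on benchmarks. It remains open how small such instances can be, and how the size-biased rule affects running time and matching size in practice.
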